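# Universal Algorithms on Flat Domains: A Sharp Threshold at $\exp(-1/x^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith showed the anytime subgradient algorithm is universal on the simplex but has polynomial pseudo-regret on the domains $y\ge |x|^\alpha$ for $\alpha>2$. We ask whether such failures belong to the algorithm or to the domain. Call an algorithm universal if it has $O(\sqrt N)$ regret against antagonistic costs and $O(\log N)$ pseudo-regret against every i.i.d sequence. For a large class of domains, including all those defined using polynomials and exponentials, we prove a universal algorithm exists if and only if the boundary is no flatter than $\exp(-c/x^2)$ for some $c$. Past this threshold either guarantee can be had alone, but not both together. For an arbitrary compact convex domain we determine the best pseudo-regret exponent compatible with $O(\sqrt N)$ regret.

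## 1 Introduction and Related Work

Zinkevich [2003] motivates online optimisation with a farmer who must sow before knowing what the season will bring. Suppose the farmer wants one rule for two kinds of climate. If the weather is hostile, then after $N$ seasons the rule should trail the best fixed planting by $O(\sqrt N)$. If the seasons are independent draws from an unknown distribution, the rule should trail the best planting for that distribution by only $O(\log N)$ in expectation. We call such a rule *universal*. Whether one exists turns out to depend on the shape of the set of possible plantings.

In general that set is a compact convex domain $\mathcal X\subset\mathbb R^d$. On turn $n$ we choose $x_n\in\mathcal X$, see a cost vector $b_n$ and pay $b_n\cdot x_n$. On the simplex both Hedge [Mourtada and Gaïffas 2019] and the subgradient algorithm [Anderson and Leith 2019] are universal. Section 5 of the latter paper considers
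$$\mathcal Y_\alpha=\{(x,y):|x|^\alpha\le y\le1\},\qquad \alpha>2,$$
where the i.i.d costs $(\pm1,1)$ give the subgradient algorithm pseudo-regret $\Omega(N^{(\alpha-2)/(2\alpha-2)})$. This suggests a question. **Can a domain be so flat that no algorithm at all is universal?**

It can, but no $\mathcal Y_\alpha$ is flat enough. We have to continue the family to
$$\mathcal E_\kappa=\{(x,y):\exp(-|x|^{-\kappa})\le y\le e^{-3}\},\qquad\kappa\ge1 .$$
This domain has a universal algorithm exactly when $\kappa\le2$.

Our main result (Theorem 2) is proved in Sections 3 and 4. It covers a class of *tame* domains in every dimension. We define a number $\Phi$ that compares the boundary to $\exp(-1/x^2)$, and show a universal algorithm exists if and only if $\Phi<\infty$. The best coefficient of $\sqrt N$ among universal algorithms is the diameter plus $\Phi$, up to absolute constants. When $\Phi=\infty$, Theorems 3 and 4 give the regret needed for logarithmic pseudo-regret. On $\mathcal E_\kappa$ it is $\sqrt N(\log N)^{1/2-1/\kappa}$.

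In Section 5 we find the whole trade-off on $\mathcal E_\kappa$ for $\kappa>2$. For example, if we insist on $O(\sqrt N)$ regret, the best pseudo-regret is
$$\sqrt N\exp\Big(-\Theta\big((\log N)^{\frac23(1+1/\kappa)}\big)\Big).$$
The lower bound uses the rescaled costs $(\pm1,1)/2$ and holds even for algorithms designed around that one distribution. In Section 6 we drop tameness.

Universal algorithms are known on polytopes and strongly convex domains [Anderson and Leith 2020, 2021]. Huang et al. [2017] prove fast rates for follow-the-leader on such domains. They protect it using the method of Sani et al. [2014], which gives regret $O(\sqrt{N\log N})$. For flatter domains the known rates are polynomial. Tsuchiya and Ito [2024] get $\tilde O(N^{(q-2)/(2q-2)})$ on $q$-uniformly convex domains. On $\ell_q$ balls Mayo [2026] removes the logarithmic factor, and gets $O(\log N)$ when the mean has no zero coordinate. That exponent is necessary for regret against the best action in hindsight [Bhaskara et al. 2020]. For pseudo-regret our Corollary 1 gives $O(\log N)$ at every mean. Unlike those polynomial bounds, ours is not uniform over distributions. We also make no claim of computational efficiency.

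Even-Dar et al. [2008] and Zhang and Ramdas [2026] prove trade-offs between two worst-case guarantees. Banerjee et al. [2024] show that competing with both follow-the-leader and the minimax regret costs a constant factor. We know of no earlier domain for full-information linear optimisation on which the orders $\sqrt N$ and $\log N$ are attainable separately but not together.

Three of our tools are borrowed. Choosing the first closed set consistent with the sample mean comes from Hodges' estimator [Le Cam 1953] and the tests of Cover [1973] and Dembo and Peres [1994]. Falling back on a safe action when a budget runs out comes from conservative bandits [Wu et al. 2016], and resembles the switching of de Rooij et al. [2014]. Our change of measure follows the constrained risk inequality of Brown and Low [1996].

## 2 Terminology and Notation

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D>0$. After translating we assume $0\in\mathcal X$. Norms are Euclidean and $\Pi$ is the projection onto $\mathcal X$. All cost vectors lie in the closed unit ball $\mathcal B$, and a *law* is a probability distribution on $\mathcal B$.

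For $a\in\mathbb R^d$ the *gap* of an action is $\Delta_a(x)=\max_{y\in\mathcal X}a\cdot(x-y)$. It is affine in $x$, and is positively homogeneous and $D$-Lipschitz in $a$.

An algorithm chooses $x_n$ as a Borel function of the earlier cost vectors. Randomising does not help, since averaging over the seed preserves expected costs. The *regret*, and the *pseudo-regret* against i.i.d costs with law $P$ and mean $a$, are
$$R_N=\sup_{b_1,\dots,b_N\in\mathcal B}\ \max_{x\in\mathcal X}\sum_{n=1}^Nb_n\cdot(x_n-x),\qquad \bar R_N(P)=\mathbb E\sum_{n=1}^N\Delta_a(x_n).$$
We always have $\bar R_N(P)\le R_N$. The algorithm is *universal* if $R_N=O(\sqrt N)$ and $\bar R_N(P)=O(\log N)$ for every law $P$. Constants in pseudo-regret bounds may depend on $P$.

Define the *caps* $K_a(\varepsilon)=\{x\in\mathcal X:\Delta_a(x)\le\varepsilon\}$ and the distances
$$H_a(\varepsilon,\varepsilon')=\max\{\operatorname{dist}(x,K_a(\varepsilon')):x\in K_a(\varepsilon)\}.$$
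These are nondecreasing in $\varepsilon$, nonincreasing in $\varepsilon'$, and satisfy $H_a(\varepsilon,\varepsilon'')\le H_a(\varepsilon,\varepsilon')+H_a(\varepsilon',\varepsilon'')$. By compactness $H_a(\varepsilon,0)\to0$ as $\varepsilon\to0$. The *flatness* of the domain is
$$\Phi=\sup_{a\in\mathcal B}\ \limsup_{\varepsilon\to0}\ H_a(\varepsilon,0)\sqrt{\log(1/\varepsilon)}.$$
Thus $\Phi<\infty$ means there is one constant $c$ such that, for every $a$, all suboptimal $x$ close enough to the optimal face $K_a(0)$ satisfy
$$\Delta_a(x)\ge\exp\big(-c/\operatorname{dist}(x,K_a(0))^2\big).$$

We call $\mathcal X$ *tame* if $\mathcal B$ is a countable union of compact sets $T$, each with a constant $\Lambda$ such that
$$\Delta_a(x)\le\Lambda\big(\Delta_b(x)+\|a-b\|^2\big)\qquad\text{for all }a,b\in T,\ x\in\mathcal X.\tag{1}$$
Lemma 8 in Appendix A shows every domain definable from polynomials and the exponential function is tame. This includes all semialgebraic domains, the $\ell_p$ balls, $\mathcal Y_\alpha$ and $\mathcal E_\kappa$.

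## 3 Pseudo-Regret

For $n\ge2$ write $m_n=(b_1+\dots+b_{n-1})/(n-1)$. The anytime subgradient algorithm with parameter $D/2$ plays $z_1=0$ and $z_n=\Pi(-\tfrac D2\sqrt{n-1}\,m_n)$.

**Theorem 1** (Anderson and Leith [2020], Theorem 1). *The actions $z_n$ have regret at most $3D\sqrt N$.*

Our main result says when this guarantee can be combined with logarithmic pseudo-regret.

**Theorem 2.** *A tame domain has a universal algorithm if and only if $\Phi<\infty$. More precisely:*

*(a) If $\mathcal X$ is tame and $\Phi<\phi<\infty$, some universal algorithm has $R_N\le(4D+13\phi)\sqrt N$ for all $N$.*

*(b) On any domain, every universal algorithm has $\limsup R_N/\sqrt N\ge c(D+\Phi)$, where $c>0$ is an absolute constant.*

We prove both halves in a form that also covers flatter domains. A *price* is a nondecreasing function $g:[1,\infty)\to[1,\infty)$ with $g(t^2)\le2g(t)$. Examples are $(1+\log t)^\gamma$ for $0\le\gamma\le1$. Define
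$$\Phi_g=\sup_{a\in\mathcal B}\ \limsup_{t\to\infty}\ H_a(t^{-1/2},t^{-1})\frac{\sqrt{\log t}}{g(t)}.$$

**Theorem 3.** *Suppose $\mathcal X$ is tame, $g$ is a price and $\Phi_g<\phi<\infty$. Then Algorithm 1 with suitable data has $R_N\le(4D+9\phi g(N))\sqrt N$ and has $\bar R_N(P)=O(\log N)$ for every law $P$.*

The idea is as follows. The subgradient action has gap at most about $n^{-1/2}$, and we need gap about $n^{-1}$. So we nudge it from the larger cap into the smaller. Under i.i.d costs, nudges of length $\rho$ add a martingale to our total cost, which exceeds $\sqrt n$ with probability about $\exp(-1/\rho^2)$. If $\rho$ has order $1/\sqrt{\log n}$ this is polynomially small, so we can afford to stop nudging whenever the added cost gets that large.

Put $r_n=8\sqrt{\log n/(n-1)}$ and $M_n=\sum_{i\le n}b_i\cdot(x_i-z_i)$.

> **Algorithm 1: Nudged Subgradient Algorithm**
>
> **Data:** Compact sets $Z_1,Z_2,\dots$ with union $\mathcal B$. Radii $\rho_2,\rho_3,\ldots>0$. Budgets $0\le B_1\le B_2\le\cdots$.
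>
> Play $x_1=y_1=z_1=0$. For $n=2,3,\dots$:
>
> 1. Find the least $k$ for which $C_n=\{b\in Z_k:\|b-m_n\|\le r_n\}$ is nonempty.
> 2. Among $y\in\mathcal X$ with $\|y-z_n\|\le\rho_n$, let $y_n$ minimise
> $$U_n(y)=\max_{b\in C_n}\frac{\Delta_b(y)}{1+n\|b-m_n\|^2}.$$
> 3. Play $x_n=y_n$ if $M_{n-1}\le B_n$. Otherwise play $x_n=z_n$.

The function $U_n$ is convex and continuous. We take the minimiser of least norm, which is a Borel choice.

**Lemma 1.** *Algorithm 1 has $R_N\le4D\sqrt N+B_N$.*

*Proof.* If $M_{n-1}\le B_n$ then $M_n\le B_n+D$. Otherwise $M_n=M_{n-1}$. By induction $M_N\le B_N+D$. Now add the bound from Theorem 1. ∎

**Lemma 2.** *If $\|b-m_n\|\le r_n$ then $z_n\in K_b(2Dr_n)$.*

*Proof.* The point $z_n$ minimises $m_n\cdot x+\|x\|^2/(D\sqrt{n-1})$ over $\mathcal X$. Hence $\Delta_{m_n}(z_n)\le D/\sqrt{n-1}\le Dr_n$. Replacing $m_n$ with $b$ changes the gap by at most $Dr_n$. ∎

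For the rest of the section the costs $a_1,a_2,\dots$ are i.i.d with law $P$ and mean $a$. Let $E_n$ be the event $\|m_n-a\|\le r_n$. Theorem 7 in Appendix B says it fails with probability at most $2n^{-8}$. The phrase "for large $n$" allows a deterministic threshold depending on $a$.

**Lemma 3.** *Let $Z$ be the first of the sets $Z_k$ that contains $a$. For large $n$ the event $E_n$ implies $a\in C_n\subset Z$.*

*Proof.* The finitely many earlier sets are compact and miss $a$. For large $n$ they are more than $2r_n$ from $a$, so on $E_n$ they are more than $r_n$ from $m_n$. Thus step 1 selects $Z$. ∎

Next we bound the pseudo-regret using the value attained in step 2. Write $V_n=\rho_2^2+\dots+\rho_n^2$.

**Lemma 4.** *Suppose $\liminf B_n/\sqrt n>0$. Suppose $v_n=o(1/(\sqrt n\log n))$ are positive numbers such that, for large $n$, the event $E_n$ implies $U_n(y_n)\le v_n$. Then*
$$\bar R_N(P)\le O(1)+3\sum_{n=2}^Nv_n+2D\sum_{n=2}^Nr_n\exp\Big(-\frac{B_n^2}{8V_n}\Big).$$

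*Proof.* By Lemmas 2 and 3, for large $n$ the event $E_n$ implies
$$\Delta_a(y_n)\le(1+n\|m_n-a\|^2)v_n\qquad\text{and}\qquad\Delta_a(z_n)\le2Dr_n.\tag{2}$$
Since $\mathbb E\|m_n-a\|^2\le1/(n-1)$ and all gaps are at most $D$, we get
$$\mathbb E\Delta_a(x_n)\le3v_n+2Dr_n\,\mathbb P(M_{n-1}>B_n)+2Dn^{-8}.\tag{3}$$

Each $a\cdot(x_i-z_i)$ is at most $\Delta_a(y_i)$. Therefore
$$M_{n-1}\le\sum_{i<n}(a_i-a)\cdot(x_i-z_i)+\sum_{i<n}\Delta_a(y_i).$$
The first sum is a martingale. Given the past, its $i$th term lies in a known interval of length $2\rho_i$. By Theorem 8 the sum exceeds $B_n/2$ with probability at most $\exp(-B_n^2/8V_n)$.

For the second sum, with probability $1-O(n^{-7/3})$ all the events $E_i$ with $i\ge n^{1/3}$ occur. For large $n$, inequality (2) then bounds the sum by
$$Dn^{1/3}+\sum_{i=2}^n(1+ir_i^2)v_i=o(\sqrt n),$$
which is eventually less than $B_n/2$. Hence $\mathbb P(M_{n-1}>B_n)\le\exp(-B_n^2/8V_n)+O(n^{-7/3})$. Substitute into (3) and sum. ∎

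Tameness enters only through the next lemma.

**Lemma 5.** *Let $\mathcal X$ be tame and let $\varepsilon_n>0$ satisfy $\varepsilon_n\ge1/n$ for large $n$. Suppose each $a\in\mathcal B$ has $H_a(2Dr_n,\varepsilon_n)\le\rho_n$ for large $n$. Then the sets $Z_k$ can be chosen with the following property. For every $a\in\mathcal B$ there is $\Lambda$ such that, for large $n$, the event $E_n$ implies $U_n(y_n)\le4\Lambda\varepsilon_n$.*

*Proof.* For $j\ge2$ define
$$A_j=\{b\in\mathcal B:H_b(2Dr_n,\varepsilon_n)\le\rho_n\text{ for all }n\ge j\}.$$
These sets cover $\mathcal B$ and are compact by Lemma 9. Let $Z_1,Z_2,\dots$ list the intersections $T\cap A_j$, where $T$ runs over the sets in (1).

Fix $a$ and let $T\cap A_j$ be the set from Lemma 3. Suppose $n\ge j$ is large and $E_n$ occurs. Let $b^*$ be a point of $C_n$ nearest to $m_n$. By Lemma 2 and the definition of $A_j$, some $y\in K_{b^*}(\varepsilon_n)$ has $\|y-z_n\|\le\rho_n$. Each $b\in C_n$ has $\|b-b^*\|\le2\|b-m_n\|$. So (1) gives
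$$\Delta_b(y)\le\Lambda\big(\varepsilon_n+4\|b-m_n\|^2\big)\le4\Lambda\varepsilon_n\big(1+n\|b-m_n\|^2\big).$$
Thus $U_n(y_n)\le U_n(y)\le4\Lambda\varepsilon_n$. ∎

*Proof of Theorem 3.* Take
$$\varepsilon_n=\frac1n,\qquad\rho_n=\frac{3\phi g(n)}{\sqrt{\log n}},\qquad B_n=9\phi g(n)\sqrt n.$$
Lemma 1 gives the regret bound. For large $n$ we have $2Dr_n\le n^{-1/4}$. Using the definition of $\Phi_g$ at $t=\sqrt n$ and $t=n$, each $a$ eventually has
$$H_a(2Dr_n,n^{-1})\le H_a(n^{-1/4},n^{-1/2})+H_a(n^{-1/2},n^{-1})\le\frac{(\sqrt2+1)\phi g(n)}{\sqrt{\log n}}\le\rho_n.$$
So Lemma 5 lets us apply Lemma 4 with $v_n=4\Lambda/n$. The first sum there is $O(\log N)$. Since $\sum_{i=2}^n1/\log i\sim n/\log n$, we have $B_n^2/8V_n\ge(9/8-o(1))\log n$. Hence the second sum converges. ∎

## 4 Lower Bounds

The condition in Theorem 3 is necessary on every domain. This remains true if we only ask for a polynomial improvement over $\sqrt N$.

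**Theorem 4.** *Let $g$ be a price and $0<\beta<1/2$. Suppose an algorithm has $\limsup R_N/(g(N)\sqrt N)\le G<\infty$ and has $\bar R_N(P)=O(N^\beta)$ for every law $P$. Then $\Phi_g\le c_\beta G$, where $c_\beta$ depends only on $\beta$.*

The strategy is to tilt a law slightly and find an action that is good for both the original and the tilted mean. We then use the following inequality, valid for all $x,z\in\mathcal X$, vectors $a,u$ and $s>0$:
$$s\,u\cdot(z-x)=(a-su)\cdot(x-z)+a\cdot(z-x)\le\Delta_{a-su}(x)+\Delta_a(z).\tag{4}$$
Write $\bar x=(x_1+\dots+x_N)/N$, and write $\mathbb P_Q$ for probability under i.i.d costs with law $Q$.

**Lemma 6.** *Let $P$ and $Q\ll P$ be laws with means $a$ and $a'$, and put $\chi^2=\mathbb E_P(dQ/dP-1)^2$. For each $\varepsilon>0$,*
$$\mathbb P_Q\big(\bar x\notin K_a(\varepsilon)\big)^2\le e^{N\chi^2}\frac{\bar R_N(P)}{N\varepsilon}\qquad\text{and}\qquad\mathbb P_Q\big(\bar x\notin K_{a'}(2R_N/N)\big)\le\frac12.$$

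*Proof.* Gaps are affine, so $\mathbb E_P\Delta_a(\bar x)=\bar R_N(P)/N$ and $\mathbb E_Q\Delta_{a'}(\bar x)\le R_N/N$. The second claim is now Markov's inequality. The likelihood ratio of $N$ costs has second moment $(1+\chi^2)^N$ under $P$. By Cauchy–Schwarz every event $A$ determined by those costs has $\mathbb P_Q(A)^2\le e^{N\chi^2}\mathbb P_P(A)$. Markov's inequality under $P$ gives the first claim. ∎

**Lemma 7.** *Under the hypotheses of Theorem 4 put $\delta=(1/2-\beta)/4$. Then each $a\in\mathcal B$ has*
$$\limsup_{t\to\infty}H_a(t^{-1/2-\delta},t^{-1/2-2\delta})\frac{\sqrt{\log t}}{g(t)}\le\frac{6G}{\sqrt\delta}.$$

*Proof.* Write $H_t$ for the distance in the statement and $K_t=K_a(t^{-1/2-2\delta})$. Let $t\to\infty$ along a sequence that attains the upper limit. We can assume $H_t>0$ along it.

Choose $w_t\in K_a(t^{-1/2-\delta})$ at distance $H_t$ from $K_t$. Let $u_t$ be the unit vector pointing to $w_t$ from its projection onto $K_t$. Then $u_t\cdot(w_t-x)\ge H_t$ for all $x\in K_t$. Pass to a subsequence along which $u_t\to u$.

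We build one law that serves the whole subsequence. Let $\xi$ be $\pm u/2$ with probability $1/4$ each, and $\pm e_j/2$ with probability $1/(4d)$ each for $j\le d$. Let $P$ be the law of $a/2+\xi$. Its covariance is $\Sigma=(uu^{\mathsf T}+I/d)/8$, so $u^{\mathsf T}\Sigma^{-1}u<8$. Hence $u_t^{\mathsf T}\Sigma^{-1}u_t\le8$ for large $t$.

Put $N=\lfloor t\rfloor$ and $s=\sqrt{\delta\log N/(8N)}$. For large $t$ the density
$$\frac{dQ}{dP}=1-s\,u_t^{\mathsf T}\Sigma^{-1}\xi$$
is positive. It defines a law $Q$ with mean $a/2-su_t$ and $N\chi^2\le\delta\log N$. Since $K_t=K_{a/2}(t^{-1/2-2\delta}/2)$ and $\bar R_N(P)=O(N^{1/2-4\delta})$, Lemma 6 gives
$$\mathbb P_Q(\bar x\notin K_t)^2\le N^\delta\cdot O(N^{-1/2-4\delta})\cdot2t^{1/2+2\delta}=O(N^{-\delta}).$$
Combine this with the second part of Lemma 6. For large $t$ some $x\in K_t$ has $\Delta_{a/2-su_t}(x)\le2R_N/N$. Now (4) gives
$$sH_t\le s\,u_t\cdot(w_t-x)\le2R_N/N+t^{-1/2-\delta}.$$
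Divide by $s$ and use $2\sqrt8<6$. ∎

*Proof of Theorem 4.* Let $q=(1+4\delta)/(1+2\delta)$ and let $J$ be the least integer with $q^J\ge2$. For $0\le j<J$ put $t_j=t^{q^j/(1+2\delta)}$. Then $t_j^{-1/2-\delta}=t^{-q^j/2}$ and $t_j^{-1/2-2\delta}=t^{-q^{j+1}/2}$. The triangle inequality gives
$$H_a(t^{-1/2},t^{-1})\le\sum_{j<J}H_a(t_j^{-1/2-\delta},t_j^{-1/2-2\delta}).$$
Since $\sqrt t\le t_j\le t^2$ we have $g(t_j)/\sqrt{\log t_j}\le3g(t)/\sqrt{\log t}$. Lemma 7 gives $\Phi_g\le18JG/\sqrt\delta$. ∎

The main theorem is the case $g=1$.

*Proof of Theorem 2.* Since $H_a(t^{-1/2},t^{-1})\le H_a(t^{-1/2},0)$ we have $\Phi_1\le\sqrt2\,\Phi$. Part (a) follows from Theorem 3 with $\sqrt2\phi$ in place of $\phi$, because $9\sqrt2<13$.

For (b) let $G=\limsup R_N/\sqrt N$. Theorem 4 gives $\Phi_1\le c_{1/4}G$. For any $\phi>\Phi_1$, any $a$ and small $\varepsilon$ we have
$$H_a(\varepsilon,0)\le\sum_{j\ge0}H_a\big(\varepsilon^{2^j},\varepsilon^{2^{j+1}}\big)\le\sum_{j\ge0}\frac{\phi}{\sqrt{2^{j+1}\log(1/\varepsilon)}}\le\frac{3\phi}{\sqrt{\log(1/\varepsilon)}}.$$
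Thus $\Phi\le3c_{1/4}G$. Finally take costs $\sigma_nu$, where the $\sigma_n$ are independent fair signs and $u$ is a unit vector along a diameter. These give $R_N\ge\frac D2\mathbb E|\sigma_1+\dots+\sigma_N|$, so $G\ge D/\sqrt{2\pi}$. ∎

We can now settle the examples from the introduction.

**Corollary 1.** *Every semialgebraic domain, every $\ell_p$ ball and every $\mathcal Y_\alpha$ has a universal algorithm with $R_N\le5D\sqrt N$.*

*Proof.* These domains are tame. For each $a$ the distance $H_a(\varepsilon,0)$ is $O(\varepsilon^c)$ for some $c>0$. For semialgebraic domains this is the Łojasiewicz inequality [Bochnak et al. 1998, Corollary 2.6.7]. For $\ell_p$ balls with $1<p<\infty$ it follows from uniform convexity of power type $\max\{p,2\}$. For $\mathcal Y_\alpha$ it follows from Lemma 10. Hence $\Phi=0$ and we can take $\phi=D/13$. ∎

**Corollary 2.** *The domain $\mathcal E_\kappa$ has a universal algorithm if and only if $\kappa\le2$. For $\kappa>2$ and a price $g$, regret $O(g(N)\sqrt N)$ is compatible with logarithmic pseudo-regret for every law if and only if $(\log t)^{1/2-1/\kappa}=O(g(t))$.*

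*Proof.* Apply Lemma 10 with $W(\varepsilon)=(\log(1/\varepsilon))^{-1/\kappa}$. If $a$ is a positive multiple of $e_2$ then
$$H_a(t^{-1/2},t^{-1})\sim(2^{1/\kappa}-1)(\log t)^{-1/\kappa}.$$
For all other $a$ the distance is $O(t^{-1/4})$. So $\Phi_g<\infty$ exactly when $(\log t)^{1/2-1/\kappa}=O(g(t))$. Now use Theorems 3 and 4. ∎

The price $g(t)=\sqrt{1+\log t}$ has $\Phi_g=0$ on every domain. So every tame domain allows logarithmic pseudo-regret at the $O(\sqrt{N\log N})$ regret of Sani et al. [2014]. Letting $\kappa\to\infty$ shows no smaller power of the logarithm works for all tame domains.

## 5 Beyond the Threshold

Suppose we decline to pay the full price in Corollary 2. The next theorem says what pseudo-regret is still available. Let $P_0$ be the law of $(\pm1,1)/2$ with a fair sign.

**Theorem 5.** *Let $\kappa>2$ and $0\le\gamma<1/2-1/\kappa$, and put $\theta=\frac23(1+\gamma+1/\kappa)<1$. On the domain $\mathcal E_\kappa$:*

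*(a) Some algorithm has $R_N=O(\sqrt N\log^\gamma N)$ and has $\bar R_N(P)=O\big(\sqrt N\exp(-\tfrac19\log^\theta N)\big)$ for every law $P$.*

*(b) Every algorithm with $R_N=O(\sqrt N\log^\gamma N)$ has $\bar R_N(P_0)\ge\sqrt N\exp(-C\log^\theta N)$ for some $C$ and all large $N$.*

*Proof.* Both parts use the identity $\gamma-\theta/2=\theta-1-1/\kappa$.

(a) Write $\ell=\log n$ and take
$$\varepsilon_n=n^{-1/2}e^{-\ell^\theta/2},\qquad\rho_n=\ell^{\gamma-\theta/2},\qquad B_n=\sqrt n\,\ell^\gamma.$$
Suppose $a=\lambda e_2$ with $\lambda>0$. We have
$$\log\frac{\lambda}{2Dr_n}=\frac\ell2+O(\log\ell),\qquad\log\frac\lambda{\varepsilon_n}=\frac\ell2+\frac{\ell^\theta}2+O(1).$$
Lemma 10 and the mean value theorem give
$$H_a(2Dr_n,\varepsilon_n)\sim\frac1\kappa\Big(\frac\ell2\Big)^{-1-1/\kappa}\frac{\ell^\theta}2=\frac{2^{1/\kappa}}\kappa\rho_n,$$
and $2^{1/\kappa}<\kappa$. For all other $a$ the distance is $O(\sqrt{r_n})=o(\rho_n)$. Hence Lemmas 5 and 4 apply with $v_n=4\Lambda\varepsilon_n$.

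Since $V_n\sim n\rho_n^2$ we have $B_n^2/8V_n\sim\ell^\theta/8$. So the terms of both sums in Lemma 4 are $O(n^{-1/2}e^{-\ell^\theta/9})$. The exponential factor is slowly varying, so the sums have the stated order. Lemma 1 gives the regret bound.

(b) Write $\ell=\log N$ and $s=\ell^{\theta/2}/\sqrt N$. The mean of $P_0$ is $a=e_2/2$. Let $Q$ give the plus sign probability $1/2-s$. Then $Q$ has mean $a-se_1$ and $N\chi^2=4\ell^\theta$. Put
$$\varepsilon=5e^{4\ell^\theta}\big(1+\bar R_N(P_0)\big)/N.$$
The two probabilities in Lemma 6 sum to at most $1/\sqrt5+1/2<1$. So some point $(x,y)$ lies in both $K_a(\varepsilon)$ and $K_{a-se_1}(2R_N/N)$.

Apply (4) to this point and the boundary point $z=((\ell/2)^{-1/\kappa},N^{-1/2})$. We get
$$x\ge(\ell/2)^{-1/\kappa}-O(\ell^{\gamma-\theta/2})=(\ell/2)^{-1/\kappa}\big(1-O(\ell^{\theta-1})\big).$$
Thus for large $N$ we have $x>0$ and $x^{-\kappa}\le\ell/2+O(\ell^\theta)$. It follows that
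$$2\varepsilon\ge y\ge\exp(-x^{-\kappa})\ge N^{-1/2}e^{-O(\ell^\theta)}.$$
Substituting the definition of $\varepsilon$ completes the proof. ∎

As $\gamma$ rises to $1/2-1/\kappa$ the exponent $\theta$ rises to $1$. Before that point no power of $N$ can be saved. At that point Corollary 2 gives $O(\log N)$.

## 6 Beyond Tame Domains

Without (1), an action that is very good for one mean need not be very good for nearby means. The right condition asks for a short nudge that serves all the nearby means at once.

For $0<p<2$ we say $\mathcal X$ has *order* $p$ if there are $\phi>0$ and compact sets $Z_1,Z_2,\dots$ with union $\mathcal B$ such that the following holds for each $k$ and all sufficiently small $r$, depending on $k$. Given $b\in Z_k$ and $z\in K_b(r)$, there is $y\in\mathcal X$ with
$$\|y-z\|\le\frac\phi{\sqrt{\log(1/r)}}\qquad\text{and}\qquad\Delta_a(y)\le r^p\ \text{ for all }a\in Z_k\text{ with }\|a-b\|\le r.\tag{5}$$
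Taking $y=z$ shows every domain has every order $p<1$. Let $p^*\in[1,2]$ be the supremum of the orders.

**Theorem 6.** *Let $\mathcal X$ be any compact convex domain. Consider the exponents $\beta>0$ for which some algorithm has $R_N=O(\sqrt N)$ and has $\bar R_N(P)=O(N^\beta)$ for every law $P$. Their infimum is $1-p^*/2$.*

*Proof.* Theorem 1 attains $\beta=1/2$. Suppose the domain has order $p>1$. Run Algorithm 1 with the sets from (5), with $\rho_n=2\phi/\sqrt{\log n}$ and with $B_n=6\phi\sqrt n$. The regret is $O(\sqrt N)$ by Lemma 1.

Let $P$ have mean $b$ and put $r=2(1+D)r_n$. On $E_n$ we have $z_n\in K_b(r)$, and all of $C_n$ is within $r$ of $b$. Also $\log(1/r)\sim\frac12\log n$. So for large $n$, Lemma 3 and (5) show $E_n$ implies $U_n(y_n)\le r^p$. Since $B_n^2/8V_n\sim\frac98\log n$, Lemma 4 gives $\bar R_N(P)=O(N^{1-p/2}\log N)$. Hence the infimum is at most $1-p^*/2$.

For the reverse inequality suppose an algorithm has $R_N\le G\sqrt N$ and attains some $\beta<1/2$. We show the domain has every order $p<2-2\beta$. Choose $\delta>0$ with $\beta+\delta+p/2<1$.

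For $\|a\|\le2$ let $P_a$ give mass $(1\pm a\cdot e_j/4)/(2d)$ to $\pm e_j$. This law has mean $a/(4d)$. All masses are at least $1/(4d)$, so the $\chi^2$-divergence of $P_{a'}$ from $P_a$ is at most $\|a'-a\|^2/4$. Define
$$Z_k=\{a\in\mathcal B:\bar R_N(P_a)\le kN^\beta\text{ for all }N\}.$$
These sets cover $\mathcal B$. The laws $P_a$ share a finite support, so each $\bar R_N(P_a)$ is continuous in $a$ and the sets are compact.

Fix $k$. Put $N=\lceil r^{-2}\rceil$ and $s=\sqrt{\delta\log N/N}$. For small $r$ we have $r\le r\sqrt{\delta\log(1/r)}\le s\le1$. Take any $b\in Z_k$ and any unit vector $u$, and let $Q=P_{b-su}$. If $a\in Z_k$ and $\|a-b\|\le r$ then $\|b-su-a\|\le2s$. So Lemma 6 gives
$$\mathbb P_Q\big(\bar x\notin K_a(r^p)\big)^2\le4dkN^{\beta+\delta+p/2-1},\qquad\mathbb P_Q\big(\bar x\notin K_{b-su}(8dGr)\big)\le\frac12.$$
For small $r$ the first probability is below $1/(2d+2)$, uniformly in $a$, $b$ and $u$.

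Consider the family consisting of $K_{b-su}(8dGr)$ and all these caps $K_a(r^p)$. By the union bound any $d+1$ members have a common point. They are compact and convex, so by Helly's theorem the whole family has a common point $x_u$. In particular the intersection $Y$ of the caps $K_a(r^p)$ is nonempty. Note $Y$ does not depend on $u$.

Now let $z\in K_b(r)$ and let $y$ be its projection onto $Y$. If $y\ne z$ take $u=(z-y)/\|z-y\|$. Since $x_u\in Y$, inequality (4) gives
$$s\|z-y\|\le s\,u\cdot(z-x_u)\le(8dG+1)r.$$
This proves (5) with $\phi=(8dG+1)/\sqrt\delta$. ∎

On tame domains Theorems 2 and 4 show the exponent is $0$ when $\Phi<\infty$ and $1/2$ otherwise. For other domains Theorem 6 determines only the exponent. When that exponent is $0$ it does not decide whether $O(\log N)$ itself is attainable.

## Appendix A: Convex Geometry

We use two facts about o-minimal structures. The real field with the exponential function is o-minimal [Wilkie 1996]. In any o-minimal expansion of the real field, each definable function on $\mathbb R^d$ is $C^2$ on each piece of some finite partition of $\mathbb R^d$ into $C^2$ submanifolds [van den Dries and Miller 1996, Section 4].

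**Lemma 8.** *Suppose $\mathbb R^d$ is a countable union of $C^2$ submanifolds, on each of which $\mu(a)=\min_{x\in\mathcal X}a\cdot x$ is $C^2$. Then $\mathcal X$ is tame. In particular every domain definable in an o-minimal expansion of the real field is tame.*

*Proof.* Single points satisfy (1). A submanifold of positive dimension is covered by countably many sets $T=\{\psi(s):\|s\|\le1\}$, where $\psi$ is a $C^2$ parametrisation defined near $\{\|s\|\le2\}$ and bi-Lipschitz on that ball.

For $x\in\mathcal X$ consider
$$f(s)=\Delta_{\psi(s)}(x)=\psi(s)\cdot x-\mu(\psi(s)).$$
This function is nonnegative. On $\{\|s\|\le2\}$ its gradient and Hessian are bounded by some $L$ that does not depend on $x$. For $\|s\|\le1$, Taylor's theorem gives
$$0\le f\big(s-\nabla f(s)/L\big)\le f(s)-\|\nabla f(s)\|^2/(2L).$$
Hence for $\|s\|,\|t\|\le1$ we have
$$f(t)\le f(s)+\sqrt{2Lf(s)}\,\|t-s\|+\tfrac L2\|t-s\|^2\le2f(s)+L\|t-s\|^2.$$
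Since $\psi$ is bi-Lipschitz, (1) holds on $T\cap\mathcal B$. The last claim follows because $\mu$ is definable whenever $\mathcal X$ is. ∎

**Lemma 9.** *For $\varepsilon,\varepsilon',\rho>0$ the set $\{a:H_a(\varepsilon,\varepsilon')\le\rho\}$ is closed.*

*Proof.* Let $a_j\to a$ with each $a_j$ in the set. Suppose $\Delta_a(z)<\varepsilon$. Then $z\in K_{a_j}(\varepsilon)$ for large $j$, so some $y_j\in K_{a_j}(\varepsilon')$ is within $\rho$ of $z$. Any limit point of the $y_j$ lies in $K_a(\varepsilon')$ and is within $\rho$ of $z$. By convexity the points with $\Delta_a(z)<\varepsilon$ are dense in $K_a(\varepsilon)$. ∎

**Lemma 10.** *Let $f$ be an even $C^2$ function on $[-w,w]$ with $f(0)=0$ and $f''>0$ away from $0$. Let $W$ be its inverse on $[0,w]$ and let $\mathcal X=\{(x,y):|x|\le w,\ f(x)\le y\le f(w)\}$.*

*(i) If $a=\lambda e_2$ with $\lambda>0$, and $0\le\varepsilon'\le\varepsilon\le\lambda f(w)$, then*
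$$0\le H_a(\varepsilon,\varepsilon')-\big(W(\varepsilon/\lambda)-W(\varepsilon'/\lambda)\big)\le\varepsilon/\lambda.$$

*(ii) For every other $a$ we have $H_a(\varepsilon,0)=O(\sqrt\varepsilon)$.*

*Proof.* For (i), the cap $K_a(\varepsilon)$ has height $\varepsilon/\lambda$, and its horizontal coordinates fill the interval $|x|\le W(\varepsilon/\lambda)$. Both inequalities follow.

For (ii) write $a=(p,q)$. The case $a=0$ is trivial. If $p=0$ and $q<0$, the gap is $|q|$ times the distance to the top edge, which is the optimal face. If $p\ne0$ there is a unique minimiser $(x^*,f(x^*))$, and $x^*\ne0$ because $f'(0)=0$. Let $(x,y)\in K_a(\varepsilon)$.

If $q\le0$ the minimiser is a top corner. Then $|p||x-x^*|\le\varepsilon$ and $0\le f(x^*)-y\le f(x^*)-f(x)=O(\varepsilon)$.

If $q>0$ put $h(x)=px+qf(x)$, so that $\Delta_a(x,y)=q(y-f(x))+h(x)-h(x^*)$. The function $h$ is convex, is minimised over $[-w,w]$ at $x^*$, and has $h''(x^*)>0$. Hence $h(x)-h(x^*)\ge c(x-x^*)^2$ for some $c>0$. This gives $|x-x^*|=O(\sqrt\varepsilon)$ and $0\le y-f(x)\le\varepsilon/q$. Since $f$ is Lipschitz the claim follows. ∎

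The lemma clearly applies to $\mathcal Y_\alpha$. It applies to $\mathcal E_\kappa$ because there
$$f''(x)=\kappa|x|^{-2\kappa-2}\big(\kappa-(\kappa+1)|x|^\kappa\big)f(x)$$
is positive for $0<|x|^\kappa\le1/3$.

## Appendix B: Probability

**Theorem 7** (from Pinelis [1994], Theorem 3.5). *Let $X_1,\dots,X_n$ be independent mean-zero vectors in $\mathbb R^d$ with all $\|X_i\|\le R$. Then for $t\ge0$,*
$$\mathbb P\big(\|X_1+\dots+X_n\|\ge t\big)\le2\exp\big(-t^2/(2nR^2)\big).$$

In Section 3 we apply this to $X_i=a_i-a$ with $R=2$.

**Theorem 8** (Hoeffding–Azuma; see Cesa-Bianchi and Lugosi [2006], Lemma A.7). *Let $X_1,\dots,X_n$ be a real martingale difference sequence. Suppose each $X_i$ lies in an interval of deterministic length $c_i$ whose endpoints are determined by the past. Then for $t>0$,*
$$\mathbb P(X_1+\dots+X_n>t)\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).$$

## References

D. Anderson and D. Leith. Optimality of the subgradient algorithm in the stochastic setting. arXiv:1909.05007, September 2019 version.

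D. Anderson and D. Leith. Lazy online gradient descent is universal on polytopes. arXiv:2004.01739, 2020.

D. Anderson and D. Leith. The lazy online subgradient algorithm is universal on strongly convex domains. *NeurIPS*, 2021.

S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

A. Bhaskara, A. Cutkosky, R. Kumar and M. Purohit. Online learning with imperfect hints. *ICML*, 2020.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 1996.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics* 1, 1973.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics* 22, 1994.

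L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84, 1996.

E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning* 72, 2008.

R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.

L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 1953.

J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR* 20, 2019.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.

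S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014.

A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. *NeurIPS*, 2024.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9, 1996.

Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.

Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
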